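\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,amssymb,stmaryrd}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{note}[thm]{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bm}{\mathbf{m}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Stokes-Lagrange Subspaces through Plancherel's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
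Maschke and van der Schaft attach to a maximally reciprocal differential
operator with constant coefficients on a bounded interval a Stokes-Lagrange
subspace, and state that it is Lagrangian. In this paper we give a short proof
of their result, together with a correction that it requires. Instead of
constructing a latent variable for each element of the orthogonal complement, we
deduce from Plancherel's theorem that the complement is isotropic. It follows
that the closure of the subspace is Lagrangian whenever the operator is
reciprocal and its polynomial matrix has full column rank at one point. Without
the closure, the statement holds exactly when the leading coefficient has full
column rank. In the other cases the closure is obtained by enlarging the space
of latent variables. The energy balance equation is recovered, and the results
are illustrated on elastic rods with local and non-local elasticity.
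\end{abstract}

\maketitle

\section{Introduction}

A port-Hamiltonian model separates the routing of power from the storage of
energy. For distributed parameter systems the routing is described by a
Stokes-Dirac structure \cite{SM02,LZM05}. The storage may be described by a
Hamiltonian or, more generally, by a Lagrangian subspace relating energy and
co-energy variables \cite{SM18}. Maschke and van der Schaft \cite{MS23}
developed the second description for relations $(x,e)=\cR\xi$ on an interval,
where $\cR=R(\frac{d}{dz})$ is a reciprocal $2n\times n$ differential operator
of order $M$ with constant coefficients, and $\xi\in H^M$ is a latent variable.
Their main result \cite[Proposition 23]{MS23} concerns the subspace $\cL$ formed
by these pairs and suitable boundary values. It states that $\cL=\cL^\perp$ if
$\rank R(s)=n$ for all $s\in\C$.

The inclusion $\cL\subset\cL^\perp$ is an integration by parts. For the
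converse, the proof in \cite{MS23} takes an element of $\cL^\perp$ and produces
a latent variable for it. This route has three stages. First, it needs the
exactness property $\im\cR=\ker\cR^*\Theta_n$, where $\Theta_n$ is the
symplectic matrix. The equivalence of this property with the rank condition is
asserted in \cite[Definition 19]{MS23} without proof; the usual proof rests on a
B\'ezout identity or the Smith form. Second, the latent variable must be shown
to be regular. Third, a further integration by parts must identify its boundary
values. The second stage is not addressed in \cite{MS23}, and it can fail: for
the elastic rod treated there, $\cL$ is not closed and hence not Lagrangian.

In this paper we shall prove instead that \emph{$\cL^\perp$ is isotropic}, which
gives $\cL^\perp=\overline{\cL}$ at once. Modulo $\cL$, an element of
$\cL^\perp$ has zero boundary values. Its Fourier transform then lies, at almost
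every frequency $\omega$, in the isotropic subspace $\im R(i\omega)$ of
$\C^{2n}$, and Plancherel's theorem concludes. None of the three stages occurs,
and the rank condition is needed at one point only. If the leading coefficient
of $R$ has rank $n$, the variation of constants formula shows that $\cL$ is
closed, which gives the statement of \cite{MS23} with $\xi\in H^M$. Nothing is
lost by this extra assumption, since we show that the statement with
$\xi\in H^M$ is false without it. For every operator considered in \cite{MS23}
the statement becomes true when all $\xi$ with $\cR\xi\in L^2$ are admitted.

The closest earlier work besides \cite{MS23} is \cite[Section 5]{SM21}. It deals
with smooth functions, assumes full rank at every $s$, and argues co-isotropy on
the real line through realization theory. An abstract operator version for
higher-dimensional domains is given in \cite[Theorem 6]{BHLM24}. Boundary
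triplets for one-dimensional implicit systems are constructed in \cite{GPPS25};
we have not been able to consult that text, and its results may overlap with
ours. The tools used below are classical. The construction of the boundary
variables comes from \cite{WT98,SR11,SM21,MS23}, and the Fourier transform is
applied to integrals of bilinear differential forms in \cite{WT98}. Removing
boundary values by subtracting a smooth function is standard for ordinary
differential operators \cite{Naimark}, and the Fourier analysis of minimal and
maximal constant coefficient operators goes back to \cite{Hormander}. Our
contribution is to apply these tools to $\cL^\perp$ itself.

The text is organized as follows. Section~\ref{sec:reminder} recalls the
boundary operator. Section~\ref{sec:def} defines the Stokes-Lagrange subspace
and shows on the elastic rod why a correction is needed. The main theorem is
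proved in Section~\ref{sec:proof}; the remainder of Section~\ref{sec:main}
describes the closure and shows that the assumptions are necessary.
Section~\ref{sec:bphs} treats the balance equation and two examples.

\section{Reminder on reciprocal operators and their boundary operators}
\label{sec:reminder}

Let $a<b$ be real numbers, and let $R(s)=\sum_{k=0}^M R_ks^k$ be a real
$2n\times n$ polynomial matrix. We write
\[
R(s)=\begin{pmatrix}P(s)\\ S(s)\end{pmatrix},\qquad
\cR=R\Bigl(\frac{d}{dz}\Bigr),\qquad
\Theta_n=\begin{pmatrix}0&-I_n\\ I_n&0\end{pmatrix},
\]
and call $(R_0\ R_1\ \cdots)$ the \emph{coefficient matrix} of $R$. The
coefficient matrix of a two-variable polynomial matrix
$\Psi(\zeta,\eta)=\sum\Psi_{kl}\zeta^k\eta^l$ is the block matrix
$\widetilde\Psi=(\Psi_{kl})$.

\begin{definition}\cite{MS23}
The operator $\cR$ is \emph{reciprocal} if
\begin{equation}\label{eq:recip}
R^\top(-s)\,\Theta_nR(s)=0 .
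\end{equation}
It is \emph{maximally reciprocal} if in addition $\rank R(s)=n$ for all
$s\in\C$.
\end{definition}

We allow each component of the latent variable its own order. Fix nonnegative
integers $\bm=(m_1,\dots,m_n)$ such that column $j$ of $R$ has degree at most
$m_j$, and put
\[
H^{\bm}=H^{m_1}(a,b)\times\dots\times H^{m_n}(a,b).
\]
The \emph{leading matrix} $R_{\bm}$ is the constant matrix whose column $j$ is
the coefficient of $s^{m_j}$ in column $j$ of $R$. The setting of \cite{MS23} is
$\bm=(M,\dots,M)$, where $H^{\bm}=H^M([a,b],\R^n)$ and $R_{\bm}=R_M$.

The next lemma is the usual construction of the boundary operator
\cite{SM21,MS23}. We include its proof for completeness.

\begin{lemma}\label{lem:boundary}
Let $\cR$ be reciprocal. There are an integer $\nu\ge0$ and a real
$2\nu\times n$ polynomial matrix $R_\partial$, with coefficient matrix of full
row rank, such that
\begin{equation}\label{eq:factor}
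R^\top(\zeta)\,\Theta_nR(\eta)
=(\zeta+\eta)\,R_\partial^\top(\zeta)\,\Theta_\nu R_\partial(\eta).
\end{equation}
Column $j$ of any such $R_\partial$ has degree less than $m_j$ (and is zero if
$m_j=0$).
\end{lemma}

\begin{proof}
By \eqref{eq:recip} the left-hand side vanishes for $\zeta=-\eta$, so it equals
$(\zeta+\eta)\Psi(\zeta,\eta)$ with $\Psi$ polynomial. As
$\Psi^\top(\eta,\zeta)=-\Psi(\zeta,\eta)$, the matrix $\widetilde\Psi$ is
skew-symmetric. Hence $\widetilde\Psi=Z^\top\Theta_\nu Z$ for some $Z$ of full
row rank, and this identity is \eqref{eq:factor} for the $R_\partial$ with
coefficient matrix $Z$. Column $j$ of $\Psi$ has degree less than $m_j$ in
$\eta$. Since $Z^\top\Theta_\nu$ is injective, $Z$ has a zero column wherever
$\widetilde\Psi$ has one, which gives the last assertion.
\end{proof}

We fix any such $R_\partial$ and put $\cR_\partial=R_\partial(\frac d{dz})$. By
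the degree bound, $\cR_\partial$ maps $H^{\bm}$ boundedly into
$H^1([a,b],\R^{2\nu})$.

\section{Stokes-Lagrange subspaces and a motivating example}\label{sec:def}

\subsection{Definition}

The extended state space is the Hilbert space
\[
\cC=L^2([a,b],\R^{2n})\times\R^{2\nu}\times\R^{2\nu}.
\]
In an element $c=(w,\beta^a,\beta^b)$, the function $w=(x,e)$ collects the
energy and co-energy variables. The vectors
$\beta^z=(\chi_\partial^z,\varepsilon_\partial^z)$, $z=a,b$, are the energy
boundary port variables, and $[\,\cdot\,]_a^b$ denotes the value at $b$ minus
the value at $a$. The space carries the alternating form
\begin{equation}\label{eq:form}
\llbracket c_1,c_2\rrbracket
=\int_a^b w_1^\top\Theta_nw_2\,dz
-\bigl[\beta_1^\top\Theta_\nu\beta_2\bigr]_a^b ,
\end{equation}
to which the symbol $\perp$ always refers. A subspace $\mathcal V$ is
\emph{isotropic} if $\mathcal V\subset\mathcal V^\perp$, and \emph{Lagrangian}
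if $\mathcal V=\mathcal V^\perp$. The form equals $\langle c_1,Jc_2\rangle_\cC$,
where $J=\diag(\Theta_n,\Theta_\nu,-\Theta_\nu)$ is orthogonal and $J^2=-I$.
Therefore, as for Hilbert space complements,
\begin{equation}\label{eq:perp}
\mathcal V^\perp=\overline{\mathcal V}^{\,\perp}\ \text{is closed},\qquad
\mathcal V^{\perp\perp}=\overline{\mathcal V}.
\end{equation}

\begin{definition}[Stokes-Lagrange subspace]
For a reciprocal operator $\cR$, the \emph{Stokes-Lagrange subspace} $\cL$ is
the range of the bounded operator
\[
\Gamma:H^{\bm}\to\cC,\qquad
\Gamma\xi=\bigl(\cR\xi,\ (\cR_\partial\xi)(a),\ (\cR_\partial\xi)(b)\bigr).
\]
\end{definition}

\begin{note}
The form \eqref{eq:form} is the one with which the proof of
\cite[Proposition 23]{MS23} computes. In the statement of that proposition the
boundary term is printed with the opposite sign. This is a misprint: with that
sign $\cL$ is not isotropic unless $\nu=0$.
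\end{note}

\subsection{Motivating example: the elastic rod}\label{sec:rod}

Consider a rod with displacement $u$, momentum density $p$, linear mass density
$\rho>0$, elasticity modulus $T>0$ and restoring constant $\kappa\ge0$. Its
symplectic formulation \cite{MS23} has
\begin{equation}\label{eq:rod}
\xi=(u,p),\qquad P(s)=I_2,\qquad S(s)=\diag(\kappa-Ts^2,\ 1/\rho).
\end{equation}
This operator is maximally reciprocal of order $2$. Take $\bm=(2,2)$ as in
\cite{MS23}, and a function $q\in L^2\setminus H^2$. Let $c$ have components
$x=(0,q)$, $e=(0,q/\rho)$ and zero boundary values. For every $\xi$,
\[
\llbracket\Gamma\xi,c\rrbracket
=\int_a^b\Bigl(\frac p\rho\,q-p\,\frac q\rho\Bigr)dz=0 .
\]
Thus $c\in\cL^\perp$, while $c\notin\cL$ because $q\notin H^2$. So the statement
of \cite{MS23} cannot hold literally for all maximally reciprocal operators. The
next section shows that the only obstruction is that $\cL$ may fail to be
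closed.

\section{The Lagrangian property}\label{sec:main}

\subsection{Isotropy of the orthogonal complement}\label{sec:proof}

\begin{thm}\label{thm:main}
Let $\cR$ be reciprocal, with $\rank R(s)=n$ for at least one $s\in\C$.
\begin{enumerate}
\item[(i)] $\cL^\perp=\overline\cL$, that is, $\overline\cL$ is Lagrangian.
\item[(ii)] If $\rank R_{\bm}=n$, then $\cL$ is closed, and hence Lagrangian.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By the product rule, \eqref{eq:factor} says that
\[
(\cR\xi_1)^\top\Theta_n\cR\xi_2
=\frac d{dz}\bigl((\cR_\partial\xi_1)^\top\Theta_\nu\cR_\partial\xi_2\bigr),
\qquad \xi_1,\xi_2\in H^{\bm}.
\]
Integration gives $\cL\subset\cL^\perp$. Any finite number of derivatives of a
polynomial $\xi$ can be prescribed at $a$ and $b$, and the coefficient matrix of
$R_\partial$ has full row rank. So every pair of boundary values occurs in
$\cL$, and
\[
\cL^\perp=\cL+\cN,\qquad
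\cN:=\{c\in\cL^\perp\mid\beta^a=\beta^b=0\}.
\]

Let $(w,0,0)\in\cN$ and $\widehat w(\omega)=\int_a^be^{-i\omega z}w(z)\,dz$.
Testing against the real and imaginary parts of $\xi=e^{-i\omega z}v$, with
$v\in\R^n$, gives
\[
R(i\omega)^{\mathsf H}\Theta_n\widehat w(\omega)=0,\qquad\omega\in\R,
\]
where $\mathsf H$ denotes the conjugate transpose. Some $n\times n$ minor of $R$
is a nonzero polynomial, so $R(i\omega)$ has rank $n$ for all but finitely many
$\omega$. For these $\omega$ the kernel of $R(i\omega)^{\mathsf H}\Theta_n$ has
dimension $n$. It contains $\im R(i\omega)$ by \eqref{eq:recip}, and therefore
equals it. Hence $\widehat w(\omega)\in\im R(i\omega)$. For two elements of
$\cN$, \eqref{eq:recip} now gives
$\widehat w_1^{\mathsf H}\Theta_n\widehat w_2=0$ almost everywhere, and by
Plancherel's theorem
\[
\int_a^bw_1^\top\Theta_nw_2\,dz
=\frac1{2\pi}\int_\R\widehat w_1^{\mathsf H}\Theta_n\widehat w_2\,d\omega=0 .
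\]
So $\cL$ and $\cN$ are isotropic and orthogonal to each other, and their sum
$\cL^\perp$ is isotropic. By \eqref{eq:perp},
$\overline\cL\subset\cL^\perp\subset\cL^{\perp\perp}=\overline\cL$.

(ii) Collect the highest derivatives $\xi_j^{(m_j)}$ in a vector $h$, and the
lower derivatives $\xi_j^{(k)}$, $0\le k<m_j$, in a vector $y$. Then
$w=\cR\xi=R_{\bm}h+Fy$ and $y'=Ay+Bh$ with constant matrices $A,B,F$. If $K$ is
a left inverse of $R_{\bm}$, then
\begin{equation}\label{eq:ode}
h=K(w-Fy),\qquad y'=(A-BKF)\,y+BKw .
\end{equation}
On the closed subspace of $H^{\bm}$ where $y(a)=0$, variation of constants
yields $\|\xi\|_{H^{\bm}}\le C\|w\|_{L^2}$. Its image under $\Gamma$ is thus
closed. This image has finite codimension in $\cL$, so $\cL$ is closed too.
\end{proof}

\subsection{Image representation of the closure}

The closure in Theorem~\ref{thm:main} is given by the same formula as $\cL$,
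with the condition $\xi\in H^{\bm}$ replaced by $\cR\xi\in L^2$. This follows
from the standard column reduction of polynomial matrices
\cite[Section 6.3]{Kailath}, which we recall in the proof.

\begin{proposition}\label{prop:closure}
Let $\cR$ be reciprocal, with $\rank R(s)=n$ for at least one $s$. If $\xi$ is
an $\R^n$-valued distribution on $(a,b)$ with $\cR\xi\in L^2$, then
$\cR_\partial\xi\in H^1$. The triples
$(\cR\xi,(\cR_\partial\xi)(a),(\cR_\partial\xi)(b))$ obtained from these $\xi$
form the Lagrangian subspace $\overline\cL$.
\end{proposition}

\begin{proof}
Let $d_1,\dots,d_n$ be the column degrees of $R$, and suppose that the
corresponding leading matrix annihilates some $v\ne0$. Among the indices with
$v_j\neq0$ choose one with $d_j$ largest, and replace column $j$ by
$\sum_{k:\,v_k\ne0}v_ks^{d_j-d_k}(\text{column }k)$. This operation has constant
determinant $v_j\neq0$ and lowers the degree of column $j$. By the rank
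assumption no column becomes zero. After finitely many steps we reach
$R^\circ=RW$, where $W$ and $W^{-1}$ are polynomial, and the leading matrix of
$R^\circ$ for its column degrees $\bm^\circ$ has rank $n$.

The matrix $R^\circ$ is reciprocal, and $R_\partial W$ satisfies
\eqref{eq:factor} for it. The rows of $R_\partial W$ are linearly independent
over $\R$ because those of $R_\partial$ are, so Lemma~\ref{lem:boundary} applies
to $R_\partial W$. The associated subspace $\cL^\circ$ is closed by
Theorem~\ref{thm:main}(ii). As $W(\frac d{dz})$ is a bijection of
$C^\infty([a,b],\R^n)$, the smooth latent variables generate one and the same
dense subspace of $\cL$ and of $\cL^\circ$. Hence $\overline\cL=\cL^\circ$.

Finally, every distribution is of the form $\xi=W(\frac d{dz})\xi^\circ$. If
$\xi^\circ\in H^{\bm^\circ}$, then $\cR\xi\in L^2$ and
$\cR_\partial\xi\in H^1$. Conversely, let $w=\cR\xi\in L^2$. Equations
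\eqref{eq:ode} for $R^\circ$ and $\xi^\circ$ hold in the sense of distributions.
They show that $e^{-z(A-BKF)}y$ has its derivative in $L^2$. Thus $y\in H^1$ and
$h\in L^2$, that is, $\xi^\circ\in H^{\bm^\circ}$.
\end{proof}

\subsection{Necessity of the rank conditions}

The following converse is not used in the preceding proofs. It shows that
Theorem~\ref{thm:main} covers every reciprocal operator for which its
conclusions are true.

\begin{proposition}\label{prop:sharp}
Let $\cR$ be reciprocal.
\begin{enumerate}
\item[(i)] If $\overline\cL$ is Lagrangian, then $\rank R(s)=n$ for some $s$.
\item[(ii)] If $\cL$ is Lagrangian, then $\rank R_{\bm}=n$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose that $R$ has rank $r<n$ over the field $\R(s)$. The kernel of
$R^\top(-s)\Theta_n$ over this field has dimension $2n-r>r$. So it contains a
polynomial column $v$ outside the image of $R$, and there is a polynomial row
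$g$ with $gR=0$ and $gv\ne0$. Take $0\ne\varphi\in C_c^\infty(a,b)$ and
$w=v(\frac d{dz})\varphi$. Integration by parts gives $(w,0,0)\in\cL^\perp$. The
operator $g(\frac d{dz})$ annihilates, in the sense of distributions, the first
component of every element of $\overline\cL$. But
$g(\frac d{dz})w=(gv)(\frac d{dz})\varphi\neq0$, since a nonzero scalar operator
with constant coefficients is injective on $C_c^\infty$. Hence
$\cL^\perp\ne\overline\cL$.

(ii) By \eqref{eq:perp} the subspace $\cL$ is closed, and by (i) some
$n\times n$ minor $d(s)$ of $R$ is nonzero. By Cramer's rule, $\cR\xi=0$ implies
$d(\frac d{dz})\xi=0$. So the orthogonal projection $\Pi$ of $H^{\bm}$ onto
$\ker\Gamma$ has finite rank. The bounded inverse theorem gives
\begin{equation}\label{eq:estimate}
\|\xi\|_{H^{\bm}}\le C\|\Gamma\xi\|_\cC+\|\Pi\xi\|_{H^{\bm}},
\end{equation}
also for complex-valued $\xi$. Let $R_{\bm}v=0$, and put
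$\xi_j=v_j(i\omega)^{-m_j}e^{i\omega z}$ with $\omega\to\infty$. In the notation
of the proof of Theorem~\ref{thm:main}(ii), $h=e^{i\omega z}v$ and $y\to0$
uniformly. Both $\cR\xi=Fy$ and $\cR_\partial\xi$ are fixed linear functions of
$y$, so $\Gamma\xi\to0$. By the Riemann-Lebesgue lemma $\xi\to0$ weakly in
$H^{\bm}$, so $\Pi\xi\to0$. Since $\|\xi\|_{H^{\bm}}\ge|v|\sqrt{b-a}$,
\eqref{eq:estimate} forces $v=0$.
\end{proof}

\begin{note}
The test function $w$ in part (i) lies in $\ker\cR^*\Theta_n$ and not in
$\im\cR$, where $\cR^*=R^\top(-\frac d{dz})$. Thus the operator form
$\im\cR=\ker\cR^*\Theta_n$ of the maximality condition in \cite{MS23} also
implies the rank assumption of Theorem~\ref{thm:main}.
\end{note}

\section{Boundary port-Hamiltonian systems}\label{sec:bphs}

\subsection{The Hamiltonian and its balance equation}

Along a trajectory $c(t)$ of a boundary port-Hamiltonian system in the sense of
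\cite{MS23}, the pair $(\dot x,e)$ and the power boundary port variables
$(f_\partial,e_\partial)$ belong to a Stokes-Dirac structure. Of this structure
we need only that it conserves power:
\begin{equation}\label{eq:power}
\int_a^be^\top\dot x\,dz=e_\partial^\top f_\partial .
\end{equation}
Define on $\cC$
\[
\mathfrak B(c_1,c_2)=\int_a^be_1^\top x_2\,dz
-\bigl[\varepsilon_{\partial1}^\top\chi_{\partial2}\bigr]_a^b,
\qquad \mathfrak H(c)=\tfrac12\,\mathfrak B(c,c).
\]
Then $\mathfrak H(\Gamma\xi)$ is the Hamiltonian selected in
\cite[Section 5.2]{MS23}. The computation made there shortens, and extends to
$\overline\cL$, when it is written without the latent variable.

\begin{proposition}
Let $\cR$ be reciprocal, and let $c(t)$ be a continuously differentiable curve
in $\cC$ which lies in $\overline\cL$ and satisfies \eqref{eq:power}. Then
\begin{equation}\label{eq:balance}
\frac{d}{dt}\mathfrak H(c)=e_\partial^\top f_\partial
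-\bigl[\varepsilon_\partial^\top\dot\chi_\partial\bigr]_a^b .
\end{equation}
\end{proposition}

\begin{proof}
The subspace $\overline\cL$ is closed, and it is isotropic by the first step in
the proof of Theorem~\ref{thm:main}, which uses only reciprocity. Hence
$\dot c\in\overline\cL$ and
$\mathfrak B(c,\dot c)-\mathfrak B(\dot c,c)=\llbracket c,\dot c\rrbracket=0$.
So $\frac d{dt}\mathfrak H(c)=\mathfrak B(c,\dot c)$, and \eqref{eq:power}
applies.
\end{proof}

\subsection{Examples}

\begin{example}
For the rod \eqref{eq:rod}, the leading matrix has rank $1$ if $\bm=(2,2)$ and
rank $2$ if $\bm=(2,0)$. The Lagrangian subspace is therefore obtained with
$u\in H^2$ and $p\in L^2$, in agreement with Section~\ref{sec:rod}. Identity
\eqref{eq:factor} holds with $\chi_\partial=u$ and
$\varepsilon_\partial=-Tu_z$. There are no power boundary ports, and
\[
\mathfrak H=\frac12\int_a^b\Bigl(\kappa u^2+Tu_z^2+\frac{p^2}\rho\Bigr)dz,
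\qquad \frac{d\mathfrak H}{dt}=\bigl[Tu_z\,\dot u\bigr]_a^b .
\]
\end{example}

\begin{example}
The rod with non-local elasticity \cite{HZ19,MS23} has a latent strain $\lambda$
and a parameter $\mu>0$, with
\[
\xi=(u,\lambda,p),\qquad P(s)=\diag(1,\,1-\mu s^2,\,1),\qquad
S(s)=\diag(\kappa,\,T,\,1/\rho).
\]
The leading matrix has rank $1$ if $\bm=(2,2,2)$ and rank $3$ if $\bm=(0,2,0)$.
So the Lagrangian subspace is obtained with $\lambda\in H^2$ and $u,p\in L^2$.
In \eqref{eq:factor} we may choose $\chi_\partial=\mu\lambda_z$ and
$\varepsilon_\partial=-T\lambda$. The power ports carry the stress $T\lambda$
and the velocity $p/\rho$, and we find
\[
\mathfrak H=\frac12\int_a^b
\Bigl(\kappa u^2+T\lambda^2+\mu T\lambda_z^2+\frac{p^2}\rho\Bigr)dz,
\qquad
\frac{d\mathfrak H}{dt}
=\Bigl[T\lambda\Bigl(\frac p\rho+\mu\dot\lambda_z\Bigr)\Bigr]_a^b .
\]
\end{example}

\section{Conclusions}

For reciprocal operators with constant coefficients on a bounded interval, the
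Lagrangian property has been reduced to a dimension count in $\C^{2n}$ and
Plancherel's theorem. The closure of the Stokes-Lagrange subspace is Lagrangian
exactly when $R(s)$ has rank $n$ at some point, so that $P$ and $S$ need not be
coprime. The subspace itself is Lagrangian exactly when the leading matrix has
rank $n$, and this criterion indicates which Sobolev order to give to each
latent variable. The argument relies on constant coefficients and on the
boundary space being finite-dimensional. Variable coefficients and
higher-dimensional spatial domains have not been treated here.

\begin{thebibliography}{99}

\bibitem{BHLM24}
A.~Bendimerad-Hohl, G.~Haine, L.~Lef\`evre, and D.~Matignon.
\newblock Stokes-Lagrange and Stokes-Dirac representations of $N$-dimensional
port-Hamiltonian systems for modelling and control.
\newblock arXiv:2412.04499, 2024.

\bibitem{GPPS25}
H.~Gernandt, F.~Philipp, T.~Preuster, and M.~Schaller.
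\newblock Extension theory via boundary triplets for infinite-dimensional
implicit port-Hamiltonian systems.
\newblock Preprint, 2025.

\bibitem{HZ19}
H.~Heidari and H.~Zwart.
\newblock Port-Hamiltonian modelling of nonlocal longitudinal vibrations in a
viscoelastic nanorod.
\newblock {\em Mathematical and Computer Modelling of Dynamical Systems}, 2019.

\bibitem{Hormander}
L.~H\"ormander.
\newblock On the theory of general partial differential operators.
\newblock {\em Acta Mathematica}, 94:161--248, 1955.

\bibitem{Kailath}
T.~Kailath.
\newblock {\em Linear Systems}.
\newblock Prentice-Hall, 1980.

\bibitem{LZM05}
Y.~Le~Gorrec, H.~Zwart, and B.~Maschke.
\newblock Dirac structures and boundary control systems associated with
skew-symmetric differential operators.
\newblock {\em SIAM Journal on Control and Optimization}, 44(5):1864--1892,
2005.

\bibitem{MS23}
B.~Maschke and A.J. van~der Schaft.
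\newblock Linear boundary port-Hamiltonian systems with implicitly defined
energy.
\newblock arXiv:2305.13772, 2023.

\bibitem{Naimark}
M.A. Naimark.
\newblock {\em Linear Differential Operators, Part II}.
\newblock Ungar, 1968.

\bibitem{SM02}
A.J. van~der Schaft and B.~Maschke.
\newblock Hamiltonian formulation of distributed-parameter systems with boundary
energy flow.
\newblock {\em Journal of Geometry and Physics}, 42:166--194, 2002.

\bibitem{SM18}
A.J. van~der Schaft and B.~Maschke.
\newblock Generalized port-Hamiltonian DAE systems.
\newblock {\em Systems \& Control Letters}, 121:31--37, 2018.

\bibitem{SM21}
A.J. van~der Schaft and B.~Maschke.
\newblock Differential operator Dirac structures.
\newblock {\em IFAC-PapersOnLine}, 54(19):198--203, 2021. arXiv:2105.01343.

\bibitem{SR11}
A.J. van~der Schaft and P.~Rapisarda.
\newblock State maps from integration by parts.
\newblock {\em SIAM Journal on Control and Optimization}, 49(6):2415--2439,
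2011.

\bibitem{WT98}
J.C. Willems and H.L. Trentelman.
\newblock On quadratic differential forms.
\newblock {\em SIAM Journal on Control and Optimization}, 36(5):1703--1749,
1998.

\end{thebibliography}

\end{document}
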